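\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}

\title[On uniqueness of the Wasserstein barycenter]{On the uniqueness of the Wasserstein barycenter of positive definite operators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The main theorem of a recent paper of Kim, Mer and P\'alfia states that the Wasserstein equation of invertible positive operators always has a unique solution. We show that this statement is false: on every infinite-dimensional Hilbert space there are six explicit operators whose equation has two solutions. We then give short proofs of two corrected statements. The equation is uniquely solvable within a von Neumann algebra, for all data in that algebra, if and only if the algebra is finite. It is uniquely solvable among all invertible positive operators if the data have essential condition numbers less than $5+2\sqrt6$, which includes the extended Hilbert-Schmidt case. Both results follow from one Sylvester identity. For arbitrary data we prove existence only after enlarging the Hilbert space.
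\end{abstract}

\maketitle

\section{Introduction}

Means of two positive operators are described by the theory of Kubo and Ando \cite{KA}, and Ando, Li and Mathias \cite{ALM} listed the properties that a geometric mean of several matrices should have. The Karcher mean has these properties. It is a least squares mean, but it can also be defined by an equation that involves no trace. Using the power means of Lim and P\'alfia \cite{LP}, Lawson and Lim \cite{LL} proved that this equation remains uniquely solvable for invertible positive operators on any Hilbert space.

A second least squares mean comes from the Bures-Wasserstein distance
\[
d_W(A,B)=\left[\operatorname{tr}(A+B)-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}\right]^{1/2}.
\]
For positive definite matrices $A_1,\dots,A_m$ and a positive probability vector $\omega=(w_1,\dots,w_m)$, the function $\sum_i w_i d_W^2(X,A_i)$ has one minimizer, the \emph{Wasserstein mean}. It is the only positive definite solution of the \emph{Wasserstein equation}
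\begin{equation}\label{E:Wass}
X=\sum_{i=1}^m w_i\,(X^{1/2}A_iX^{1/2})^{1/2};
\end{equation}
see \cite{AC,ABCM,BJL}. Dimension-free rates for computing it are proved in \cite{ACGS}, and the mean of two operators is treated in \cite{HK}.

Equation \eqref{E:Wass} also involves no trace, so it makes sense in the cone $\mathbb P$ of invertible positive operators on a Hilbert space $\mathcal H$. Kim, Mer and P\'alfia \cite[Theorem 3.16]{KMP} state that it has a unique solution in $\mathbb P$ for all $A_1,\dots,A_m\in\mathbb P$. They use a continuation argument, which requires an operator that is invertible on the Hilbert-Schmidt class to be invertible on all bounded operators.

Our first purpose is to show that \emph{this theorem is false, so that no proof of it at full strength can be given}. Theorem \ref{T:counter} gives a counterexample that can be checked by hand. The closest earlier work is that of Magajna \cite{Mag}, who proved that a map $Z\mapsto\sum_j K_jZK_j$ with positive coefficients can have negative eigenvalues in infinite dimensions. His results suggested our example, and they also locate the error in \cite{KMP} (Remark \ref{R:error}). We have not found an earlier counterexample for the nonlinear equation \eqref{E:Wass}.

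Our second purpose is to prove simply what can be retained. Theorem \ref{T:finite} characterizes the von Neumann algebras in which the statement holds: they are the finite ones. Theorem \ref{T:essential} proves the statement in all of $\mathbb P$ under an explicit bound on the essential spectra. In infinite dimensions it contains both the local result \cite[Corollary 3.7]{KMP} and the extended Hilbert-Schmidt result \cite[Theorem 3.12]{KMP}. The proofs rest on an exact formula for the difference of two geometric means, and use no implicit function theorem, continuation or renorming. No result of \cite{KMP} is assumed.

We do not decide whether a solution always exists on $\mathcal H$ itself. Proposition \ref{P:dilation} shows that one always exists after $\mathcal H$ is enlarged.

\section{The Wasserstein equation of positive definite operators}

Let $B(\mathcal H)$ be the algebra of bounded operators on a complex Hilbert space $\mathcal H$, and let $L^2(\mathcal H)$ be the Hilbert-Schmidt class. We write $[\alpha I,\beta I]=\{X:\alpha I\le X\le\beta I\}$ for $0<\alpha\le\beta$, and $\Delta_m$ for the set of probability vectors with $m$ positive entries. As in \cite{KMP}, we put $\Sigma_2=\mathbb P\cap(\mathbb RI+L^2(\mathcal H))$.

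For $A,X,T\in\mathbb P$, the relation $TXT=A$ is equivalent to $(X^{1/2}TX^{1/2})^2=X^{1/2}AX^{1/2}$. Its only solution $T\in\mathbb P$ is therefore the geometric mean
\[
A\#X^{-1}=X^{-1/2}(X^{1/2}AX^{1/2})^{1/2}X^{-1/2}.
\]
Given $\mathbb A=(A_1,\dots,A_m)\in\mathbb P^m$ and $\omega\in\Delta_m$, set
\[
\Phi(X)=I-\sum_{i=1}^m w_i\,(A_i\#X^{-1}).
\]
Then \eqref{E:Wass} is equivalent to $\Phi(X)=0$. We denote the set of its solutions in $\mathbb P$ by $\mathcal W(\omega;\mathbb A)$.

The first lemma is standard; compare \cite[Lemma 3.3]{KMP}. It holds in any unital $C^*$-algebra.

\begin{lemma}\label{L:bounds}
Let $A_1,\dots,A_m\in[\alpha I,\beta I]$ and $X\in\mathbb P$. Then
\begin{equation}\label{E:bounds}
\sqrt\alpha\,X^{1/2}\le(X^{1/2}A_iX^{1/2})^{1/2}\le\sqrt\beta\,X^{1/2}.
\end{equation}
Every solution of \eqref{E:Wass} lies in $[\alpha I,\beta I]$. If $X\in[\alpha I,\beta I]$, then also $(X^{1/2}A_iX^{1/2})^{1/2}\in[\alpha I,\beta I]$.
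\end{lemma}

\begin{proof}
Operator monotonicity of the square root gives \eqref{E:bounds}, and the last assertion follows. If $X$ is a solution, averaging \eqref{E:bounds} gives $\sqrt\alpha X^{1/2}\le X\le\sqrt\beta X^{1/2}$. Hence $\sigma(X)\subseteq[\alpha,\beta]$.
\end{proof}

\begin{lemma}[Rescaling]\label{L:scale}
Let $c_1,\dots,c_m>0$ and $s=\sum_iw_i\sqrt{c_i}$. Replacing $w_i$ by $w_i\sqrt{c_i}/s$ and $A_i$ by $s^2A_i/c_i$ does not change $\Phi$.
\end{lemma}

\begin{proof}
For $c>0$ we have $(cA)\#X^{-1}=\sqrt c\,(A\#X^{-1})$.
\end{proof}

For $M,N\in\mathbb P$, the Sylvester map $E\mapsto ME+EN$ is a bijection of $B(\mathcal H)$ with inverse
\[
\Gamma_{M,N}(W)=\int_0^\infty e^{-tM}We^{-tN}\,dt,
\]
as one sees by differentiating $e^{-tM}Ee^{-tN}$. Left multiplication by $M$ and right multiplication by $N$ are positive operators on the Hilbert space $L^2(\mathcal H)$. So $\Gamma_{M,N}$ restricts to a self-adjoint operator on that space, and
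\begin{equation}\label{E:L2}
M,N\in[\beta^{-1}I,\alpha^{-1}I]\quad\Longrightarrow\quad \frac\alpha2\le\Gamma_{M,N}\le\frac\beta2 .
\end{equation}
The same holds on $L^2(\mathcal M,\tau)$ when $M,N$ belong to a von Neumann algebra $\mathcal M$ with a faithful normal tracial state $\tau$.

Our positive results all come from the following identity.

\begin{lemma}\label{L:key}
For $X,Y\in\mathbb P$ put
\begin{gather*}
P_i=(X^{1/2}A_iX^{1/2})^{1/2},\qquad Q_i=(Y^{1/2}A_iY^{1/2})^{1/2},\\
E_i=X^{1/2}(A_i\#X^{-1}-A_i\#Y^{-1})Y^{1/2},\qquad W=X^{-1/2}(Y-X)Y^{-1/2}.
\end{gather*}
Then $P_i^{-1}E_i+E_iQ_i^{-1}=W$ for every $i$. Consequently
\begin{equation}\label{E:key}
X^{1/2}\bigl(\Phi(Y)-\Phi(X)\bigr)Y^{1/2}=\sum_{i=1}^m w_iE_i=\sum_{i=1}^m w_i\,\Gamma_{P_i^{-1},Q_i^{-1}}(W).
\end{equation}
\end{lemma}

\begin{proof}
Let $T=A_i\#X^{-1}$ and $S=A_i\#Y^{-1}$. From $TXT=SYS$ we get $XTS^{-1}=T^{-1}SY$, and hence
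\[
T^{-1}(T-S)Y+X(T-S)S^{-1}=Y-X.
\]
Multiply by $X^{-1/2}$ on the left and by $Y^{-1/2}$ on the right, and use $P_i=X^{1/2}TX^{1/2}$ and $Q_i=Y^{1/2}SY^{1/2}$.
\end{proof}

\section{Non-uniqueness of the Wasserstein mean}

In infinite dimensions, one of three equal pieces of a Hilbert space is unitarily equivalent to the sum of the other two. This is all that the counterexample needs.

\begin{theorem}\label{T:counter}
Let $\mathcal H$ be infinite-dimensional, $m\ge6$ and $\omega\in\Delta_m$. Then there is $\mathbb A\in\mathbb P^m$ for which the equation \eqref{E:Wass} has at least two solutions in $\mathbb P$.
\end{theorem}

\begin{proof}
It suffices to treat six operators with equal weights. Indeed, we may then repeat an operator and split its weight, and Lemma \ref{L:scale} changes any weight vector into any other.

Write $\mathcal H=\mathcal K\oplus\mathcal K$. Choose orthogonal projections $\Pi_1,\Pi_2,\Pi_3$ on $\mathcal K$ with sum $I$, each of rank $\dim\mathcal K$. Since $\Pi_j$ and $I-\Pi_j$ have the same rank, there is a self-adjoint unitary $V_j$ with $V_j\Pi_jV_j=I-\Pi_j$. The invertible positive operators $B_j=I+3\Pi_j$ and $C_j=4I-3\Pi_j$ satisfy
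\begin{equation}\label{E:paradox}
V_jB_jV_j=C_j,\qquad V_jC_jV_j=B_j,\qquad \sum_{j=1}^3B_j=6I,\qquad\sum_{j=1}^3C_j=9I.
\end{equation}
The two solutions will be
\[
X=\begin{bmatrix}2I&0\\0&15I\end{bmatrix},\qquad Y=\begin{bmatrix}15I&0\\0&2I\end{bmatrix}.
\]

For each of the six pairs $i=(j,\varepsilon)\in\{1,2,3\}\times\{1,-1\}$, define $u_i,v_i:\mathcal K\to\mathcal H$ by
\[
u_i=\begin{bmatrix}\sqrt3\,I\\ \varepsilon\sqrt2\,V_j\end{bmatrix},\qquad
v_i=\begin{bmatrix}\sqrt2\,I\\ \varepsilon\sqrt3\,V_j\end{bmatrix},
\]
and put
\[
T_i=\frac{7\,u_iB_ju_i^*+6\,v_iC_jv_i^*}{78},\qquad
S_i=\frac{6\,u_iB_ju_i^*+7\,v_iC_jv_i^*}{78}.
\]
The block operator $[\,u_i\ \ v_i\,]$ is invertible, being $\diag(I,\varepsilon V_j)$ times a scalar matrix of determinant $1$. Hence $T_i,S_i\in\mathbb P$.

We first check that $T_iXT_i=S_iYS_i$. Since $V_j^2=I$,
\[
u_i^*Xu_i=v_i^*Yv_i=36I,\qquad v_i^*Xv_i=u_i^*Yu_i=49I,\qquad u_i^*Xv_i=u_i^*Yv_i=17\sqrt6\,I.
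\]
Therefore $78^2\,T_iXT_i$ and $78^2\,S_iYS_i$ are both equal to
\[
36\cdot49\,\bigl(u_iB_j^2u_i^*+v_iC_j^2v_i^*\bigr)+42\cdot17\sqrt6\,\bigl(u_iB_jC_jv_i^*+v_iC_jB_ju_i^*\bigr).
\]
Define $A_i=T_iXT_i=S_iYS_i\in\mathbb P$. Then $T_i=A_i\#X^{-1}$ and $S_i=A_i\#Y^{-1}$.

It remains to average the $T_i$ and the $S_i$. The off-diagonal blocks cancel in the sum over $\varepsilon$, so \eqref{E:paradox} gives
\begin{align*}
\sum_i u_iB_ju_i^*&=2\sum_{j=1}^3\diag(3B_j,\,2C_j)=36I,\\
\sum_i v_iC_jv_i^*&=2\sum_{j=1}^3\diag(2C_j,\,3B_j)=36I.
\end{align*}
Thus $\sum_iT_i=\sum_iS_i=\frac{13\cdot36}{78}I=6I$. This says that $\Phi(X)=\Phi(Y)=0$ for the weights $w_i=1/6$.
\end{proof}

\begin{remark}\label{R:error}
The proof of \cite[Theorem 3.16]{KMP} depends on \cite[Theorem 3.15]{KMP}, which states that $L(Z)=\sum_{j=1}^3K_jZK_j$ is an isomorphism on the self-adjoint operators whenever $K_1,K_2,K_3\in\mathbb P$. That statement is also false.

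By \cite[Theorem 2.3]{Mag}, every bounded operator on a separable infinite-dimensional Hilbert space is a sum of three operators similar to positive ones. Applying this to $-3I$ and adding $I$ to each summand, we obtain $\sum_{j=1}^3R_jD_jR_j^{-1}=0$ with $D_j\in\mathbb P$. Put
\[
K_j=\diag\bigl(R_jR_j^*,\ (R_j^{-1})^*D_jR_j^{-1}\bigr)\in\mathbb P.
\]
Then $L$ annihilates $\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. This is the construction of \cite[Proposition 3.1]{Mag}, adjusted to make the coefficients invertible. Since $L$ is invertible on the Hilbert-Schmidt class, the step that fails is the spectral inclusion \cite[(3.5)]{KMP}.
\end{remark}

\begin{remark}
Theorem \ref{T:counter} also refutes the version for probability measures stated in \cite[Section 5]{KMP}. Moreover, the flow of $u'=-\Phi(u)$ in our example has two equilibria, so it is not a strict contraction for any metric. The no-dice theorem and the strong law of large numbers in \cite{KMP} have the unique solution as their limit, and therefore need additional hypotheses.
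\end{remark}

\section{The Wasserstein mean in finite von Neumann algebras}

A trace rules out \eqref{E:paradox}. We now show that in a von Neumann algebra the lack of traces is the only obstruction. The proof is Euclidean gradient descent, whose dimension-free convergence for matrices was established in \cite[Appendix C.2]{ACGS}. The invariance of the order interval is the computation in \cite[Section 4]{KMP}, which we repeat.

\begin{theorem}\label{T:finite}
For a von Neumann algebra $\mathcal M\subseteq B(\mathcal H)$ the following are equivalent.
\begin{itemize}
\item[(i)] $\mathcal M$ is finite.
\item[(ii)] For all $m$, $\omega\in\Delta_m$ and $\mathbb A\in(\mathcal M\cap\mathbb P)^m$, the equation \eqref{E:Wass} has exactly one solution in $\mathcal M\cap\mathbb P$.
\end{itemize}
In particular, the statement of \cite[Theorem 3.16]{KMP} holds on $\mathcal H$ if and only if $\dim\mathcal H<\infty$.
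\end{theorem}

\begin{proof}
Assume (i), and let $A_i\in[\alpha I,\beta I]$ for all $i$. A finite von Neumann algebra is a direct product of algebras with faithful normal tracial states \cite[Chapter V]{Tak}. By Lemma \ref{L:bounds}, solutions in the factors of this product lie in $[\alpha I,\beta I]$, and so assemble to an element of $\mathcal M\cap\mathbb P$. We may therefore assume that $\mathcal M$ has a faithful normal tracial state $\tau$.

The set $\mathbb T=\mathcal M\cap[\alpha I,\beta I]$ contains every solution in $\mathcal M$. It is weak$^*$ compact, hence weakly compact in $L^2(\mathcal M,\tau)$, and so complete for $\|Z\|_2=\tau(Z^*Z)^{1/2}$. Put $h=2\alpha^2/\beta$ and $\Theta(X)=X-h\Phi(X)$.

Let $X\in\mathbb T$. By \eqref{E:bounds} we have $f_\alpha(X)\le\Theta(X)\le f_\beta(X)$, where
\[
f_\gamma(t)=t+h\bigl(\sqrt{\gamma/t}-1\bigr)=\gamma+(t-\gamma)\left(1-\frac{h}{\sqrt t\,(\sqrt t+\sqrt\gamma)}\right).
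\]
The last factor is nonnegative for $t,\gamma\ge\alpha$, because $h\le2\alpha$. Hence $f_\alpha\ge\alpha$ and $f_\beta\le\beta$ on $[\alpha,\beta]$, and $\Theta(\mathbb T)\subseteq\mathbb T$.

For $X,Y\in\mathbb T$, the identity \eqref{E:key} reads $\Phi(Y)-\Phi(X)=G\Gamma G(Y-X)$, where
\[
G(Z)=X^{-1/2}ZY^{-1/2},\qquad\Gamma=\sum_{i=1}^m w_i\Gamma_{P_i^{-1},Q_i^{-1}}.
\]
On $L^2(\mathcal M,\tau)$ we have $\beta^{-1}\le G\le\alpha^{-1}$. By Lemma \ref{L:bounds} and \eqref{E:L2} we also have $\alpha/2\le\Gamma\le\beta/2$. So $\alpha^3/\beta^3\le h\,G\Gamma G\le1$, which gives
\[
\|\Theta(Y)-\Theta(X)\|_2\le\left(1-\frac{\alpha^3}{\beta^3}\right)\|Y-X\|_2 .
\]
The Banach fixed point theorem proves (ii).

If $\mathcal M$ is not finite, there is a nonzero central projection $z$ such that $\mathcal Mz$ is properly infinite. Then $\mathcal Mz$ contains a unital copy of $B(\ell^2)$ \cite[Chapter V]{Tak}. Place the operators $A_i,X,Y$ of Theorem \ref{T:counter} in this copy, and add $I-z$ to each of them. This contradicts (ii).
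\end{proof}

\section{The Wasserstein mean under a bound on the essential spectrum}

Throughout this section $\mathcal H$ is infinite-dimensional. We write $\sigma_e(A)$ for the spectrum of the image of $A$ in the Calkin algebra, and define the \emph{essential condition number} of $A\in\mathbb P$ by
\[
\kappa_e(A)=\frac{\max\sigma_e(A)}{\min\sigma_e(A)}.
\]
If $Z$ is self-adjoint and $\sigma_e(Z)\subset(a,b)$, its spectral projection outside $[a,b]$ has finite rank. So $Z$ is a finite rank perturbation of an operator in $[aI,bI]$.

We begin with a setting in which the Hilbert-Schmidt class does control $B(\mathcal H)$. Inequality \eqref{E:Jordan} below is an elementary bound for Jordan products, of the kind studied by Strang \cite{Str}.

\begin{lemma}\label{L:injective}
Let $M_i,N_i\in[\beta^{-1}I,\alpha^{-1}I]$ with $\beta/\alpha<5+2\sqrt6$, and let $\Gamma=\sum_iw_i\Gamma_{M_i,N_i}$. If $W\in B(\mathcal H)$ and $\Gamma(W)\in L^2(\mathcal H)$, then $W\in L^2(\mathcal H)$.
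\end{lemma}

\begin{proof}
By \eqref{E:L2}, $\Gamma$ maps $L^2(\mathcal H)$ onto itself. It therefore suffices to prove that $\Gamma$ is injective on $B(\mathcal H)$. Let $\|W\|=1$, and choose a state $\varphi$ with $\varphi(W^*W)=1$. The Cauchy-Schwarz inequality gives $\varphi((I-W^*W)Z)=0$ for all $Z$.

Fix $i$ and $t\ge0$. Let $c$ and $r$ be the midpoint and the half-length of the interval $[e^{-t/\alpha},e^{-t/\beta}]$. The self-adjoint operators
\[
x=W^*(e^{-tM_i}-cI)W,\qquad y=e^{-tN_i}-cI
\]
have norm at most $r$, and
\[
\varphi(W^*e^{-tM_i}We^{-tN_i})=\varphi\bigl((cW^*W+x)(cI+y)\bigr)=\varphi\bigl((cI+x)(cI+y)\bigr).
\]
Moreover,
\begin{equation}\label{E:Jordan}
2\operatorname{Re}\bigl[(cI+x)(cI+y)\bigr]=(cI+x+y)^2+c^2I-x^2-y^2\ge(c^2-2r^2)I.
\end{equation}
Integrating in $t$ and averaging over $i$, we obtain
\begin{align*}
\operatorname{Re}\varphi(W^*\Gamma(W))
&\ge\frac18\int_0^\infty\left(6e^{-t/\alpha-t/\beta}-e^{-2t/\alpha}-e^{-2t/\beta}\right)dt\\
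&=\frac{12\alpha\beta-(\alpha+\beta)^2}{16(\alpha+\beta)}.
\end{align*}
This is positive for $1\le\beta/\alpha<5+2\sqrt6$, so $\Gamma(W)\neq0$.
\end{proof}

\begin{lemma}\label{L:compare}
Let $\beta/\alpha<5+2\sqrt6$, and suppose that $A_1,\dots,A_m,X,Y\in\mathbb P$ have essential spectra in $(\alpha,\beta)$.
\begin{itemize}
\item[(i)] If $\Phi(Y)-\Phi(X)\in L^2(\mathcal H)$, then $Y-X\in L^2(\mathcal H)$.
\item[(ii)] If $\Phi(Y)=\Phi(X)$, then $Y=X$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{L:key}. By Lemma \ref{L:bounds}, applied in the Calkin algebra, $P_i$ and $Q_i$ have essential spectra in $(\alpha,\beta)$. So $P_i^{-1}$ and $Q_i^{-1}$ are finite rank perturbations of some $M_i,N_i\in[\beta^{-1}I,\alpha^{-1}I]$. Lemma \ref{L:key} gives $M_iE_i+E_iN_i=W+F_i$ with $F_i$ of finite rank. Hence
\[
\sum_{i=1}^m w_i\Gamma_{M_i,N_i}(W)=\sum_{i=1}^m w_iE_i-\sum_{i=1}^m w_i\Gamma_{M_i,N_i}(F_i).
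\]
Under the hypothesis of (i), the right side is Hilbert-Schmidt by \eqref{E:key}. Lemma \ref{L:injective} gives $W\in L^2(\mathcal H)$, which proves (i).

In case (ii), we now know that $W\in L^2(\mathcal H)$, and \eqref{E:key} gives $\sum_iw_i\Gamma_{P_i^{-1},Q_i^{-1}}(W)=0$. Each summand is a positive invertible operator on $L^2(\mathcal H)$, so $W=0$.
\end{proof}

Existence will follow from uniqueness and the next proposition, which has no spectral hypothesis. Its proof is the usual ultraproduct construction.

\begin{proposition}\label{P:dilation}
There are a Hilbert space $\widetilde{\mathcal H}\supseteq\mathcal H$ and a unital positive linear map $Z\mapsto\widetilde Z$ from $B(\mathcal H)$ to $B(\widetilde{\mathcal H})$ with the following properties.
\begin{itemize}
\item[(i)] $\widetilde Z\xi=Z\xi$ for all $\xi\in\mathcal H$, and $\widetilde Z$ has finite rank whenever $Z$ does.
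\item[(ii)] $\mathcal W(\omega;\widetilde A_1,\dots,\widetilde A_m)$ is nonempty for all $\mathbb A\in\mathbb P^m$ and $\omega\in\Delta_m$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mathcal F$ range over the nonzero finite-dimensional subspaces of $\mathcal H$, with orthogonal projections $\Pi_{\mathcal F}$. Choose an ultrafilter $\mathcal U$ that contains $\{\mathcal F:\xi\in\mathcal F\}$ for every $\xi\in\mathcal H$. Let $\widetilde{\mathcal H}$ be the Hilbert space obtained from the bounded families $(\xi_{\mathcal F})$, $\xi_{\mathcal F}\in\mathcal F$, with the inner product $\lim_{\mathcal U}\langle\xi_{\mathcal F},\eta_{\mathcal F}\rangle$. We embed $\mathcal H$ isometrically by $\xi\mapsto(\Pi_{\mathcal F}\xi)$.

Bounded families of operators act coordinatewise. This defines a unital $*$-homomorphism $\rho:\prod_{\mathcal F}B(\mathcal F)\to B(\widetilde{\mathcal H})$, and we put
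\[
\widetilde Z=\rho\bigl((\Pi_{\mathcal F}Z|_{\mathcal F})_{\mathcal F}\bigr).
\]
If $\mathcal F$ contains $\xi$ and $Z\xi$, then $\Pi_{\mathcal F}Z\Pi_{\mathcal F}\xi=Z\xi$; thus $\widetilde Z\xi=Z\xi$. If $Z=\langle\,\cdot\,,\eta\rangle\xi$ has rank one, then $\widetilde Z$ is given by the same formula on $\widetilde{\mathcal H}$. This proves (i).

Let $A_i\in[aI,bI]$ for all $i$. By Theorem \ref{T:finite} and Lemma \ref{L:bounds}, the equation for the matrices $\Pi_{\mathcal F}A_i|_{\mathcal F}$ has a solution $X_{\mathcal F}\in[aI,bI]$. Since $\rho$ preserves products and square roots, $\rho((X_{\mathcal F})_{\mathcal F})$ is an invertible positive solution for $\widetilde A_1,\dots,\widetilde A_m$.
\end{proof}

\begin{theorem}\label{T:essential}
Let $\omega\in\Delta_m$ and $\mathbb A\in\mathbb P^m$, and suppose that $\kappa_e(A_i)<5+2\sqrt6$ for every $i$. Then the equation \eqref{E:Wass} has a unique solution in $\mathbb P$. This applies in particular when $\mathbb A\in\Sigma_2^m$, and in that case the solution belongs to $\Sigma_2$.
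\end{theorem}

\begin{proof}
By Lemma \ref{L:scale} we may assume that $\gamma=\min\sigma_e(A_i)$ does not depend on $i$. Then all the $\sigma_e(A_i)$ lie in one interval $(\alpha,\beta)$ with $\beta/\alpha<5+2\sqrt6$. By Lemma \ref{L:bounds} in the Calkin algebra, the essential spectrum of any solution lies there too. Lemma \ref{L:compare}(ii) gives uniqueness.

For existence, take a solution $\widehat X$ for $\widetilde A_1,\dots,\widetilde A_m$ from Proposition \ref{P:dilation}. Each $A_i$ is a finite rank perturbation of an operator in $[\alpha I,\beta I]$, so the same is true of $\widetilde A_i$. Thus $\kappa_e(\widetilde A_i)\le\beta/\alpha$, and $\widehat X$ is the only solution on $\widetilde{\mathcal H}$.

The subspace $\mathcal H$ reduces each self-adjoint operator $\widetilde A_i$. So the unitary $J$ that equals $I$ on $\mathcal H$ and $-I$ on $\mathcal H^\perp$ commutes with them, and $J\widehat XJ$ is again a solution. Hence $J\widehat XJ=\widehat X$. Therefore $\mathcal H$ reduces $\widehat X$, and $X=\widehat X|_{\mathcal H}$ solves \eqref{E:Wass}.

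Finally, let $\mathbb A\in\Sigma_2^m$. Then $\kappa_e(A_i)=1$, and $A_i-\gamma I\in L^2(\mathcal H)$ after our rescaling. Since $I-Z^{1/2}=(I+Z^{1/2})^{-1}(I-Z)$ for $Z\in\mathbb P$,
\[
\Phi(\gamma I)=\sum_{i=1}^m w_i\bigl(I-(A_i/\gamma)^{1/2}\bigr)\in L^2(\mathcal H).
\]
Lemma \ref{L:compare}(i) with $Y=\gamma I$ gives $X-\gamma I\in L^2(\mathcal H)$.
\end{proof}

\begin{remark}
For $m=2$ no spectral hypothesis is needed, in agreement with \cite{HK}. If $X$ and $Y$ are solutions, put $E=w_1E_1=-w_2E_2$. Subtracting the two identities of Lemma \ref{L:key} gives
\[
\bigl((w_1P_1)^{-1}+(w_2P_2)^{-1}\bigr)E+E\bigl((w_1Q_1)^{-1}+(w_2Q_2)^{-1}\bigr)=0.
\]
So $E=0$, whence $W=0$ and $X=Y$. Existence follows from Proposition \ref{P:dilation} as in the preceding proof.
\end{remark}

Three questions remain. Does \eqref{E:Wass} always have a solution on $\mathcal H$ itself? Can uniqueness fail for $3\le m\le5$? What is the best constant in Theorem \ref{T:essential}? It is finite by Theorem \ref{T:counter}, and we do not claim that $5+2\sqrt6$ is optimal.

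\end{document}
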